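\documentclass[11pt]{amsart}

\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\diff}{{\rm d}}
\newcommand{\lev}{L\'{e}vy }

\title[Barrier optimality under Poisson exercise opportunities]{A short proof of barrier optimality for American options under Poisson exercise opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the perpetual American put and call in an exponential \lev model in which exercise is possible only at independent Poisson times. The discount rate is positive and, for the call, exceeds the growth rate of the expected price. P\'erez and Yamazaki showed that a barrier strategy is optimal, with a barrier between the strike and the barrier of the unrestricted problem. We prove this with one application of the strong Markov property and one inequality between minima of finite sets. The proof uses neither the general theory of optimal stopping nor the solution of the unrestricted problem, and it gives formulas for the barrier and the value. \\
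\noindent {\small AMS 2020 Subject Classifications: 60G40, 60G51, 91G20}
\end{abstract}

\maketitle

\section{Introduction}

In an exponential \lev model with a positive discount rate, the holder of a perpetual American put should exercise when the price first falls to a certain barrier. The same is true of the call, with the direction reversed, when the expected price grows at less than the discount rate. See Mordecki \cite{M} and Alili and Kyprianou \cite{AK}.

This note concerns the variant in which exercise is allowed only at the arrival times of an independent Poisson process, which Dupuis and Wang \cite{DW} studied for geometric Brownian motion. For a general \lev process, P\'erez and Yamazaki \cite[Theorem 3.1]{PY} proved that a \emph{periodic barrier strategy} is optimal under the same conditions, and that its barrier lies between the strike and the classical barrier. Our objective is a simpler proof of their theorem.

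For the put, the idea is as follows. Replace discounting by an independent exponential deadline. For a suitable constant $A$, the strike minus the current price is proportional to the expectation of
\begin{center}
$A$ minus the lowest price seen at the present and later opportunities before the deadline.
\end{center}
So we may pay the holder this amount instead. There is then nothing left to optimize. Passing over a price above $A$ does no harm, and once a price at or below $A$ appears, waiting gains nothing. Hence the barrier $A$ is best on every path.

The proof in \cite{PY} introduces an auxiliary problem, truncates its horizon, proves convexity by backward induction, and passes to the limit. It then uses the solution of the classical problem to locate the stopping region, and the general theory of optimal stopping to show that first entry into this region is optimal. Palmowski et al.\ \cite{PPY} take the same route for negative discount rates, and Lange and Ralph \cite{LR} develop the general theory of Poisson stopping through a fixed-point equation. One can also view the problem as one for a discounted random walk. Threshold rules for random walks were obtained by Darling et al.\ \cite{DLT} and Mordecki \cite{M}, who construct a candidate value function from the extremum of the walk and verify that it dominates the payoff, gives a supermartingale, and is attained. Christensen and Irle \cite{CI} and Lin and Yao \cite{LY} treat monotone log-concave payoffs. The proof below needs no convexity, dynamic programming, supermartingale verification, ladder variables, or approximation.

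Two ideas are borrowed. Writing the payoff as an expected extremum, and the resulting form of the barrier, go back to \cite{DLT}; see also Christensen et al.\ \cite{CST}. Comparing stopping times path by path once the payoff is so written is the level-crossing argument of Bank and F\"ollmer \cite{BF}, given in continuous time and based on Bank and El Karoui \cite{BE}. It is the closest precedent for our proof. What we add is the observation that, in the Poisson problem, the payoff need only be represented at the exercise opportunities, by an extremum over those opportunities alone. This extremum is over a finite set, so no question of path regularity at the passage time arises. It also lies between the initial price and the extremum of the whole path, which gives the comparison with the classical barrier at once.

Section \ref{section_problem} states the problem, and Section \ref{section_optimality} contains the whole proof. Section \ref{section_one_sided}, which the proof does not use, checks our barriers against those found in \cite{PY} for processes with one-sided jumps.

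\section{The problem} \label{section_problem}

We keep the notation of \cite{PY}. The price is $S=\exp X$, where $X$ is a \lev process. Under $\p_s$, with expectation $\E_s$, it starts from $s>0$; we omit the subscript when $s=1$. An independent Poisson process $N$ of rate $\lambda>0$ has arrival times $\mathcal{T}=\{T_1<T_2<\cdots\}$. We also put $T_0:=0$, although time zero is not an exercise opportunity. Let $(\F_t)_{t\geq 0}$ be the filtration of $(X,N)$, and let $\mathcal{A}$ be the set of its stopping times that a.s.\ belong to $\mathcal{T}\cup\{\infty\}$.

Given $r>0$ and $K>0$, the values of the put and the call are
\begin{align} \label{value_function}
V_p(s):=\sup_{\tau\in\mathcal{A}}\E_s\big[e^{-r\tau}(K-S_\tau)^+1_{\{\tau<\infty\}}\big], \qquad
V_c(s):=\sup_{\tau\in\mathcal{A}}\E_s\big[e^{-r\tau}(S_\tau-K)^+1_{\{\tau<\infty\}}\big].
\end{align}
The periodic barrier strategies are the following elements of $\mathcal{A}$, where $\min\varnothing:=\infty$:
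\begin{align*}
\tau_A^-:=\min\{T\in\mathcal{T}:S_T\leq A\}, \qquad \tau_B^+:=\min\{T\in\mathcal{T}:S_T\geq B\}.
\end{align*}

\begin{assump} \label{assump_call}
In every statement about the call, $\alpha:=\log\E S_1<r$.
\end{assump}

For $q>0$, let $\ee_q$ be an exponential random variable of rate $q$, independent of $(X,N)$. With $\underline{X}$ and $\overline{X}$ the running infimum and supremum of $X$, define
\begin{align*}
A^*_{p,\infty}:=K\,\E[\exp(\underline{X}_{\ee_r})], \qquad B^*_{c,\infty}:=K\,\E[\exp(\overline{X}_{\ee_r})].
\end{align*}

\begin{remark}[Classical case]
These are the optimal barriers when all stopping times are allowed \cite{M,AK}. We shall use only their definitions.
\end{remark}

\section{Optimality of periodic barrier strategies} \label{section_optimality}

Consider the lowest and highest prices sampled between time $t$ and the deadline $\ee_r$:
\begin{align*}
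L_t:=\min\{S_{T_n}: n\geq 0,\ t\leq T_n<\ee_r\}, \qquad H_t:=\max\{S_{T_n}: n\geq 0,\ t\leq T_n<\ee_r\},
\end{align*}
where $\max\varnothing:=0$. Note that $L_0$ and $H_0$ take the initial price into account. Our barriers are
\begin{align} \label{barriers}
A_p^*:=K\,\E L_0, \qquad B_c^*:=K\,\E H_0.
\end{align}

\begin{proposition} \label{prop_location}
We have $0<A^*_{p,\infty}\leq A_p^*\leq K$, and $A_p^*<K$ unless $X$ has nondecreasing paths. Under Assumption \ref{assump_call}, $B_c^*$ is finite, $K\leq B_c^*\leq B^*_{c,\infty}$, and $B_c^*>K$ unless $X$ has nonincreasing paths.
\end{proposition}

\begin{proof}
Under $\p$,
\begin{align*}
0<\exp(\underline{X}_{\ee_r})\leq L_0\leq 1\leq H_0\leq\exp(\overline{X}_{\ee_r}),
\end{align*}
and taking expectations gives the two chains of inequalities. Bounding a maximum by a sum,
\begin{align*}
\E H_0\leq\sum_{n\geq 0}\E\big[S_{T_n}1_{\{T_n<\ee_r\}}\big]=\sum_{n\geq 0}\E\big[e^{-(r-\alpha)T_n}\big]=\sum_{n\geq 0}\Big(\frac{\lambda}{\lambda+r-\alpha}\Big)^n<\infty.
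\end{align*}
If $A_p^*=K$, then $L_0=1$ a.s., so that
\begin{align*}
0=\p(X_{T_1}<0,\ T_1<\ee_r)=\lambda\int_0^\infty e^{-(\lambda+r)t}\,\p(X_t<0)\,\diff t.
\end{align*}
Thus $X_t\geq 0$ a.s.\ for almost every $t$, and hence for every $t$ by right-continuity. As its increments are stationary, $X$ is nondecreasing. In the same way, $B_c^*=K$ gives $\p(X_{T_1}>0,\ T_1<\ee_r)=0$, and $X$ is nonincreasing.
\end{proof}

\begin{theorem} \label{theorem_main}
Let $X$ be any \lev process, let $r,\lambda,K>0$, and define $A_p^*$ and $B_c^*$ by \eqref{barriers}.
\begin{enumerate}
\item[(i)] For every $s>0$, the strategy $\tau^-_{A_p^*}$ is optimal for the put in \eqref{value_function}, and
\begin{align*}
V_p(s)=\E_s\big[(A_p^*-L_{T_1})^+\big]\big/\,\E L_0.
\end{align*}
Unless $X$ has nondecreasing paths, $K>A_p^*\geq A^*_{p,\infty}$.
\item[(ii)] Under Assumption \ref{assump_call}, for every $s>0$, the strategy $\tau^+_{B_c^*}$ is optimal for the call in \eqref{value_function}, and
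\begin{align*}
V_c(s)=\E_s\big[(H_{T_1}-B_c^*)^+\big]\big/\,\E H_0.
\end{align*}
Unless $X$ has nonincreasing paths, $K<B_c^*\leq B^*_{c,\infty}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on the barriers are in Proposition \ref{prop_location}. Fix $s>0$ and $\tau\in\mathcal{A}$.

(i) Write $m=\E L_0$ and $A=A_p^*=mK$. Given $\F_\tau$, the event $\{\tau<\ee_r\}$ has probability $e^{-r\tau}$. Given $\F_\tau$ and this event, the triple
\begin{align*}
\big(X_{\tau+\cdot}-X_\tau,\ N_{\tau+\cdot}-N_\tau,\ \ee_r-\tau\big)
\end{align*}
has the law of $(X,N,\ee_r)$ under $\p$, by the strong Markov property of the \lev process $(X,N)$ and the lack of memory of $\ee_r$. Since $\tau$ is itself a sampling time, it plays the role of $T_0$ for this triple. So $L_\tau/S_\tau$ has conditionally the law of $L_0$ under $\p$, whose mean is $m$. Therefore
\begin{align} \label{identity}
m\,e^{-r\tau}(K-S_\tau)1_{\{\tau<\infty\}}=\E_s\big[(A-L_\tau)1_{\{\tau<\ee_r\}}\,\big|\,\F_\tau\big].
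\end{align}
The conditional expectation is well defined because its argument is at most $A$.

Next, $\tau\geq T_1$ implies $L_\tau\geq L_{T_1}$, and so
\begin{align} \label{pathwise}
(A-L_\tau)1_{\{\tau<\ee_r\}}\leq(A-L_{T_1})^+.
\end{align}
For $\tau=\tau_A^-$ this is an equality, because the prices at all earlier opportunities exceed $A$. Indeed, if $\tau_A^-<\ee_r$, then $L_{T_1}=L_{\tau_A^-}\leq A$; otherwise $L_{T_1}>A$ and both sides vanish.

Insert \eqref{pathwise} in \eqref{identity} and take positive parts:
\begin{align*}
m\,e^{-r\tau}(K-S_\tau)^+1_{\{\tau<\infty\}}\leq\E_s\big[(A-L_{T_1})^+\,\big|\,\F_\tau\big],
\end{align*}
with equality for $\tau=\tau_A^-$. The expectation of the right-hand side does not depend on $\tau$, which proves (i).

(ii) Write $m=\E H_0<\infty$ and $B=B_c^*=mK$. The same two steps, with maxima in place of minima, give
\begin{align*}
m\,e^{-r\tau}(S_\tau-K)1_{\{\tau<\infty\}}=\E_s\big[(H_\tau-B)1_{\{\tau<\ee_r\}}\,\big|\,\F_\tau\big]\leq\E_s\big[(H_{T_1}-B)^+\,\big|\,\F_\tau\big].
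\end{align*}
Equality holds for $\tau=\tau_B^+$, since $H_{T_1}=H_{\tau_B^+}\geq B$ if $\tau_B^+<\ee_r$, and $H_{T_1}<B$ otherwise. Take positive parts and then expectations.
\end{proof}

\begin{remark}[Monotone paths]
Theorem 3.1 of \cite{PY} states the strict inequalities without mentioning monotone paths, but its proof uses that the price can fall below any given level (for the put). The exceptions cannot be removed. If $X$ is nondecreasing, then $A^*_{p,\infty}=K$, and no number $A$ satisfies $K>A\geq A^*_{p,\infty}$. Likewise $B^*_{c,\infty}=K$ if $X$ is nonincreasing. Theorem \ref{theorem_main} therefore gives the statement of \cite{PY} whenever it is true, and shows that the barrier $K$ is optimal in these two remaining cases.
\end{remark}

\section{Spectrally one-sided case} \label{section_one_sided}

To evaluate \eqref{barriers}, we quote two identities in law that hold under $\p$ for every \lev process.
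\begin{enumerate}
\item[(a)] For $q>0$, $X_{\ee_q}$ is distributed as the sum of independent copies of $\overline{X}_{\ee_q}$ and $\underline{X}_{\ee_q}$. This is the Wiener--Hopf factorization \cite[Theorem 6.15]{K}.
\item[(b)] $\overline{X}_{\ee_r}$ is distributed as the sum of independent copies of $\log H_0$ and $\overline{X}_{\ee_{r+\lambda}}$. This is due to Boxma and Mandjes \cite[Theorem 2]{BM}; see also Albrecher and Ivanovs \cite{AI}.
\end{enumerate}
Under Assumption \ref{assump_call}, (a) gives
\begin{align} \label{WH}
\E[\exp(\overline{X}_{\ee_q})]\;\E[\exp(\underline{X}_{\ee_q})]=\frac{q}{q-\alpha}, \qquad q\geq r,
\end{align}
so the first factor is finite. Applying (b) to $-X$ and to $X$, we obtain for a general \lev process
\begin{align} \label{ratio}
A_p^*=K\,\frac{\E[\exp(\underline{X}_{\ee_r})]}{\E[\exp(\underline{X}_{\ee_{r+\lambda}})]}, \qquad
B_c^*=K\,\frac{\E[\exp(\overline{X}_{\ee_r})]}{\E[\exp(\overline{X}_{\ee_{r+\lambda}})]}.
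\end{align}

\subsection{Spectrally negative case}
Suppose that $X$ has no positive jumps and that its paths are not monotone. Let $\psi(\theta):=\log\E[e^{\theta X_1}]$ for $\theta\geq 0$, and let $\Phi(q)$ be the positive root of $\psi(\theta)=q$ for $q>0$. By \cite[Section 6.5.2]{K}, $\overline{X}_{\ee_q}$ is exponential with rate $\Phi(q)$, and
\begin{align*}
\E[\exp(\underline{X}_{\ee_q})]=\frac{q}{\Phi(q)}\,\frac{\Phi(q)-1}{q-\psi(1)},
\end{align*}
where the last fraction means $1/\psi'(1)$ if $q=\psi(1)$. With this convention, \eqref{ratio} becomes
\begin{align*}
A_p^*=K\,\frac{r\,\Phi(r+\lambda)}{(r+\lambda)\Phi(r)}\,\frac{\Phi(r)-1}{r-\psi(1)}\,\frac{r+\lambda-\psi(1)}{\Phi(r+\lambda)-1}, \qquad
B_c^*=K\,\frac{\Phi(r)}{\Phi(r+\lambda)}\,\frac{\Phi(r+\lambda)-1}{\Phi(r)-1}.
\end{align*}
In the second formula, $\Phi(r)>1$ by Assumption \ref{assump_call}.

\subsection{Spectrally positive case}
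Suppose instead that $-X$ is as above, and let $\Phi$ refer to $-X$. Then $-\underline{X}_{\ee_q}$ is exponential with rate $\Phi(q)$, and \eqref{WH} and \eqref{ratio} give
\begin{align*}
A_p^*=K\,\frac{\Phi(r)}{\Phi(r+\lambda)}\,\frac{\Phi(r+\lambda)+1}{\Phi(r)+1}, \qquad
B_c^*=K\,\frac{r\,\Phi(r+\lambda)}{(r+\lambda)\Phi(r)}\,\frac{\Phi(r)+1}{r-\alpha}\,\frac{r+\lambda-\alpha}{\Phi(r+\lambda)+1}.
\end{align*}

The logarithms of these four barriers are the roots of the four first-order conditions that \cite[Section 4]{PY} derives by means of scale functions.

\end{document}
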